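\documentclass[a4paper, reqno, 11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Cor}[Thm]{Corollary}
\theoremstyle{definition}
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Rem}[Thm]{Remark}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\HH}{\mathbb H}
\newcommand{\DD}{\mathbb D}

\begin{document}

\title[Nested quasi-arithmetic means]{Limit theorems for nested quasi-arithmetic means with applications to optimal unbiased estimation for the Cauchy distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Akaoka, Okamura and Otobe found the asymptotic variance of the quasi-arithmetic mean generated by a M\"obius transformation. For the Cauchy distribution with location $\mu$ and scale $\sigma$, this mean is a closed-form unbiased estimator of $\mu+\sigma i$, but it is efficient at only one parameter value. We extend their limit theorem to generators which depend on the sample. By nesting three such means we obtain a closed-form, strongly consistent estimator which is unbiased for every sample size $n\ge3$ and has variance $4\sigma^2(1/(n-3)+O(n^{-4}))$ at every parameter value. Up to the error term, this is the minimax variance among all unbiased estimators. The least variance attainable at one prescribed parameter value is exactly $4\sigma^2/(n-2)$. For every $n\ge 3$ we also find the exact distribution of the infinitely nested mean, which is the maximum likelihood estimator.
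\end{abstract}

\maketitle

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

Averaging a Cauchy sample does not reduce its dispersion. One remedy is to transform the observations by a function $f$, to average, and to transform back. The result $f^{-1}(n^{-1}\sum_j f(X_j))$ is the quasi-arithmetic mean with generator $f$. For real generators, de Carvalho \cite{dC} proved a central limit theorem, and Pakes \cite{Pakes} studied the moments of geometric and harmonic means.

Akaoka, Okamura and Otobe \cite{AOO1} introduced complex generators. They determined the asymptotic variances of the geometric mean and of the M\"obius mean
\[ C_n^{(\alpha)}=\frac{\sum_{j=1}^n X_j/(X_j+\alpha)}{\sum_{j=1}^n 1/(X_j+\alpha)},\qquad \Im\alpha>0 . \]
For the Cauchy distribution with parameter $\theta=\mu+\sigma i$, their Theorem 4.4 states that $C_n^{(\alpha)}$ is unbiased for $n\ge3$, that it converges to $\theta$ almost surely and in every $L^p$, and that
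\begin{equation}\label{old}
\lim_{n\to\infty}n\Var\bigl(C_n^{(\alpha)}\bigr)=\frac{\sigma}{\Im\alpha}|\theta+\alpha|^2 .
\end{equation}
The limit equals the Cram\'er--Rao bound $4\sigma^2$ only if $\alpha=-\bar\theta$, and its ratio to that bound is unbounded in $\theta$. The same authors later treated other fixed generators \cite{AOO3}, but these have the same defect (Remark \ref{rem-main}). In \cite[Theorem 4.2]{AOO2} they showed that a one-step correction has mean squared error $(4\sigma^2+o(1))/n$. As they point out, the corrected estimator may be biased.

The purpose of this paper is to keep the closed form, the exact unbiasedness and the convergence properties of $C_n^{(\alpha)}$, and to replace \eqref{old} by the best possible variance. We first extend the limit theorem \cite[Theorem 3.1]{AOO1} to a parameter $\alpha$ which depends on the sample, under the same moment assumption. We then use the value of one M\"obius mean to choose the generator of the next. After three steps from a suitable starting point, we have an unbiased estimator $T_{n,3}$ such that, uniformly in $\theta$,
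\begin{equation}\label{new}
\frac{\Var_\theta(T_{n,3})}{\sigma^2}=\frac{4}{n-3}+O(n^{-4}).
\end{equation}
We also prove that, with $U$ ranging over all unbiased estimators,
\begin{equation}\label{new-lower}
\inf_U\sup_\theta\frac{\Var_\theta(U)}{\sigma^2}=\frac4{n-3}+O(n^{-4}),\qquad
\min_U\frac{\Var_\theta(U)}{\sigma^2}=\frac4{n-2}\quad\text{for each }\theta .
\end{equation}
Thus $T_{n,3}$ is minimax in all three terms of $4n^{-1}+12n^{-2}+36n^{-3}$. Even an unbiased estimator designed for the true parameter value saves, asymptotically, only one observation.

Two ideas in the construction come from earlier work. Okamura and Otobe \cite{OO} introduced the iteration of M\"obius means as an algorithm for the maximum likelihood estimate. McCullagh \cite{McC} discovered that M\"obius equivariance forces unbiasedness. We use an equivariant starting point with enough moments, so that the iteration can be stopped after a fixed number of steps. An exact formula for the variance then yields both \eqref{new} and the minimax bound.

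\subsection{Framework}

Let $\HH$ be the upper half-plane and $\DD$ the unit disc. Throughout, $X_1,X_2,\dots$ are i.i.d.\ real random variables with a continuous distribution function $F$, so they are almost surely distinct. For complex $Y$ we put $\Var(Y)=E[|Y-E[Y]|^2]$. We write $Y\in L^{0+}$ if $E[|Y|^\epsilon]<\infty$ for some $\epsilon>0$. For random variables $Y_n$ and positive numbers $r_n$,
\[ Y_n=O_*(r_n)\quad\text{means that}\quad \limsup_{n\to\infty}E\bigl[|Y_n/r_n|^p\bigr]<\infty\ \text{ for every }0<p<\infty . \]
Such estimates can be added and, by H\"older's inequality, multiplied. Let $F_n$ be the empirical distribution function and $\Delta_n=\sup|F_n-F|$. The Dvoretzky--Kiefer--Wolfowitz inequality $P(\Delta_n>t)\le Ce^{-2nt^2}$ \cite{DKW} gives $\Delta_n=O_*(n^{-1/2})$.

For $t\in\HH$, let $\phi_t:\HH\to\DD$ be given by
\[ \phi_t(z)=\frac{z-t}{z-\bar t},\qquad \phi_t^{-1}(w)=t+2i\,\Im(t)\,\frac{w}{1-w}. \]
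Let $d$ be the hyperbolic distance on $\HH$, and let
\[ \chi(s,t)=\frac{|s-t|^2}{4\Im s\,\Im t}=\frac{|\phi_t(s)|^2}{1-|\phi_t(s)|^2}=\sinh^2\frac{d(s,t)}2 . \]
The group $G=PSL(2,\mathbb R)$ acts by M\"obius transformations and preserves $\chi$. For $g\in G$, the map $\phi_{gt}\circ g$ is $\phi_t$ times a constant of modulus one. An $\HH$-valued Borel function $S$ of $n$ distinct real numbers is \emph{equivariant} if $S(gx_1,\dots,gx_n)=gS(x_1,\dots,x_n)$ whenever $g\in G$ and all $gx_j$ are finite.

The quasi-arithmetic mean with generator $\phi_t$ is
\[ Q_n(t):=\phi_t^{-1}\Bigl(\frac1n\sum_{j=1}^n\phi_t(X_j)\Bigr)=C_n^{(-\bar t)} . \]
For $n\ge2$ it is an antiholomorphic map of $\HH$ into itself.

\begin{Def}[nested means]\label{def-T}
Let $n\ge3$ and $l=\lceil n/4\rceil$. Let $Y_{(1)}<\dots<Y_{(n-1)}$ be the numbers $1/(X_1-X_j)$, $2\le j\le n$, in increasing order. Put
\[ A_n=\frac{Y_{(n-l)}+Y_{(l)}}2+\frac{Y_{(n-l)}-Y_{(l)}}2\,i,\qquad T_{n,0}=X_1-\frac1{A_n}, \]
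and, for $k\ge0$,
\[ T_{n,k+1}=Q_n(T_{n,k})=\frac{\sum_{j=1}^nX_j/(X_j-\overline{T_{n,k}})}{\sum_{j=1}^n1/(X_j-\overline{T_{n,k}})} . \]
\end{Def}

Since $l<n-l$, every $T_{n,k}$ lies in $\HH$. To compute $T_{n,3}$ one needs two order statistics and $O(n)$ arithmetic operations.

Section 2 contains the limit theorem for general distributions. Section 3 applies it to the Cauchy distribution and proves \eqref{new}. Section 4 proves \eqref{new-lower}. Section 5 gives the exact distribution of $\lim_kT_{n,k}$, and the exact variance of a recursive variant of the nested means.

\section{Limit theorems for M\"obius means with random generators}

For $\alpha\in\HH$, let
\[ J_n(\alpha)=\frac1n\sum_{j=1}^n\frac1{X_j+\alpha},\qquad J(\alpha)=E\Bigl[\frac1{X_1+\alpha}\Bigr],\qquad c(\alpha)=\frac1{J(\alpha)}-\alpha . \]
Then $C_n^{(\alpha)}=1/J_n(\alpha)-\alpha$. In the next theorem, $\alpha_n$ may depend on the sample in any way. The case $\alpha_n=\alpha$ of \eqref{var-random} is \cite[Theorem 3.1]{AOO1}.

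\begin{Thm}[random generators]\label{random}
Let $X_1\in L^{0+}$. Let $\alpha_n$ be $\HH$-valued random variables which converge in probability to a constant $\alpha\in\HH$ and satisfy $|\alpha_n|+1/\Im\alpha_n=O_*(1)$. Then
\begin{equation}\label{linear}
\sqrt n\Bigl(C_n^{(\alpha_n)}-c(\alpha_n)+\frac{J_n(\alpha)-J(\alpha)}{J(\alpha)^2}\Bigr)\longrightarrow0
\end{equation}
in $L^p$ for every $p<\infty$. In particular,
\begin{equation}\label{var-random}
\lim_{n\to\infty}n\Var\bigl(C_n^{(\alpha_n)}-c(\alpha_n)\bigr)=\frac1{|J(\alpha)|^4}\Var\Bigl(\frac1{X_1+\alpha}\Bigr).
\end{equation}
\end{Thm}

\begin{proof}
As in \cite{AOO1}, we control $1/J_n$ by a geometric mean. Let $W_j\ge0$ be i.i.d.\ with $E[W_1^\epsilon]<\infty$. Jensen's inequality gives $E[W_1^{p/n}]^n\le E[W_1^\epsilon]^{p/\epsilon}$ for $n\ge p/\epsilon$. Hence
\begin{equation}\label{gm}
\prod_{j=1}^nW_j^{1/n}=O_*(1).
\end{equation}
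For every $\beta\in\HH$,
\[ |J_n(\beta)|\ge\frac{\Im\beta}n\sum_{j=1}^n\frac1{|X_j+\beta|^2}\ge\frac{\Im\beta}{(1+|\beta|)^2}\prod_{j=1}^n(1+|X_j|)^{-2/n}, \]
and similarly $|J(\beta)|\ge\Im(\beta)(1+|\beta|)^{-2}E[(1+|X_1|)^{-2}]$. Therefore $1/J_n(\alpha_n)$ and $1/J(\alpha_n)$ are $O_*(1)$.

Let $D_n=J_n-J$. Integration by parts gives $D_n(\beta)=\int(F_n-F)(x)(x+\beta)^{-2}dx$ for all $\beta\in\HH$. Hence $|D_n(\beta)|\le\pi\Delta_n/\Im\beta$, and
\[ |D_n(\alpha_n)-D_n(\alpha)|\le\Delta_n\int_{\mathbb R}\bigl|(x+\alpha_n)^{-2}-(x+\alpha)^{-2}\bigr|\,dx . \]
The last integral tends to $0$ in probability. Also $J_n(\alpha_n)$ and $J(\alpha_n)$ tend to $J(\alpha)$ in probability. Since
\[ C_n^{(\alpha_n)}-c(\alpha_n)=-\frac{D_n(\alpha_n)}{J_n(\alpha_n)J(\alpha_n)}, \]
the left side of \eqref{linear} is $O_*(1)$ and tends to $0$ in probability. This proves \eqref{linear}, and the case $p=2$ gives \eqref{var-random}.
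\end{proof}

\section{Point estimation for the Cauchy distribution by nested means}

From now on the $X_j$ follow the Cauchy distribution $C(\theta)$, $\theta=\mu+\sigma i\in\HH$, with density $\sigma/(\pi|x-\theta|^2)$. We write $P_\theta$, $E_\theta$ and $\Var_\theta$ when the parameter has to be shown.

We recall what is known about efficient and unbiased estimation in this model. The maximum likelihood estimator is unique for $n\ge3$ \cite{Copas}, and it is unbiased \cite{McC}. It has a closed form for $n=3,4$ \cite{Ferguson}, but no algebraic closed form for $n=5,6,7$ \cite{OO}. McCullagh \cite{McC} obtained its density exactly for $n\le4$ and approximately for $n\ge5$. Best linear unbiased estimators, such as those of \cite{Barnett}, need numerically computed coefficients. Exact Bayesian calculations appear in \cite{Spiegelhalter}. The one-step estimators of \cite{AOO2,KM} have closed forms and are efficient to first order, but they are not designed to be unbiased.

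The following is our main result.

\begin{Thm}[nested means]\label{main}
Fix $k\ge1$.\\
(i) $T_{n,k}$ is an unbiased estimator of $\theta$ for every $n\ge3$.\\
(ii) $T_{n,k}\to\theta$ as $n\to\infty$, almost surely and in $L^p$ for every $p<\infty$.\\
(iii) $\Var(T_{n,k})/\sigma^2$ does not depend on $\theta$, and $\lim_{n\to\infty}n\Var(T_{n,k})=4\sigma^2$.\\
(iv) If $k\ge3$, then
\[ \Var(T_{n,k})=4\sigma^2\Bigl(\frac1{n-3}+O(n^{-4})\Bigr). \]
\end{Thm}

We use the following standard facts \cite{McC}. For $g\in G$, the variable $gX_1$ follows $C(g\theta)$. If $v=\phi_t(\theta)$, then $\phi_t(X_1)$ has density $(1-|v|^2)/|1-\bar v\zeta|^2$ with respect to the uniform distribution on the unit circle, and $E[\phi_t(X_1)^m]=v^m$ for $m\ge0$. In particular, the variables $\zeta_j:=\phi_\theta(X_j)$ are uniform on the circle. For $w\in\DD$, put
\[ \psi_w(\zeta)=\frac{\zeta-w}{1-\bar w\zeta},\qquad q_m(w)=\frac1n\sum_{j=1}^n\psi_w(\zeta_j)^m,\qquad p_m=\frac1n\sum_{j=1}^n\zeta_j^m . \]
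If $w=\phi_\theta(t)$, then $\psi_w\circ\phi_\theta$ is $\phi_t$ times a constant of modulus one. The function $x\mapsto\psi_w(\phi_\theta(x))^m$ has mean $(-w)^m$ and total variation $2\pi m$. Integration by parts therefore gives
\begin{equation}\label{q-bound}
|q_m(w)-(-w)^m|\le2\pi m\Delta_n\qquad\text{for all }w\in\DD,\ m\ge1 .
\end{equation}
In particular $p_m=O_*(n^{-1/2})$ for $m\ne0$.

\subsection{Unbiasedness and consistency}

The first lemma is essentially due to McCullagh \cite{McC}.

\begin{Lem}\label{equiv}
Let $S$ be equivariant. The distribution of $w=\phi_\theta(S)$ is rotation invariant and does not depend on $\theta$. If $\chi(S,\theta)\in L^{0+}$, then $S$ is unbiased and
\[ \Var(S)=4\sigma^2E[\chi(S,\theta)] . \]
Moreover, $E[W\Im S]=\sigma E[W]$ for every $G$-invariant statistic $W\ge0$.
\end{Lem}

\begin{proof}
The stabilizer of $\theta$ in $G$ preserves the distribution of the sample, fixes $W$ and rotates $w$. Together with the transitivity of $G$, this gives the first assertion. We have $S-\theta=2i\sigma w/(1-w)$ and $\Im S=\sigma(1-|w|^2)/|1-w|^2$. On the circle $|w|=r$, the averages of
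\[ \Bigl|\frac w{1-w}\Bigr|,\qquad \frac w{1-w},\qquad \Bigl|\frac w{1-w}\Bigr|^2,\qquad \frac{1-|w|^2}{|1-w|^2} \]
are $O(1+\log\frac1{1-r})$, $0$, $r^2/(1-r^2)$ and $1$, respectively. The other assertions follow.
\end{proof}

We call a sequence $(S_n)_{n\ge3}$ of equivariant statistics \emph{regular} if $\chi(S_n,\theta)\in L^{0+}$ for every $n$ and $\chi(S_n,\theta)=O_*(n^{-1})$. With $w=\phi_\theta(S_n)$, the last condition is equivalent to
\begin{equation}\label{regular}
w=O_*(n^{-1/2}),\qquad (1-|w|)^{-1}=O_*(1).
\end{equation}

\begin{Lem}\label{T-regular}
For every $k\ge0$, the sequence $(T_{n,k})_n$ is regular, and
\[ q_1\bigl(\phi_\theta(T_{n,k})\bigr)=O_*\bigl(n^{-(k+1)/2}\bigr). \]
\end{Lem}

\begin{proof}
(1) We show equivariance. For $g\in G$, the maps $z\mapsto1/(x_1-z)$ and $z\mapsto1/(gx_1-gz)$ belong to $G$ and send $x_1$ to $\infty$. They therefore differ by an increasing affine map. The statistic $A_n$ commutes with such maps, so $T_{n,0}$ is equivariant. Multiplying a generator by a nonzero constant does not change the mean. Hence every $T_{n,k}$ is equivariant, by induction.

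(2) We show regularity for $k=0$. Given $X_1$, the variables $1/(X_1-X_j)$, $j\ge2$, are i.i.d.\ with distribution $C(1/(X_1-\theta))$. Hence $\chi(T_{n,0},\theta)$ is distributed as $\chi(A_n,i)$ computed from $Y_{(j)}=-\cot(\pi U_j)$, where $U_1<\dots<U_{n-1}$ are uniform order statistics. The variables $U_l$, $U_{n-l}-U_l$ and $1-U_{n-l}$ have beta distributions with parameters $(l,n-l)$, $(n-2l,2l)$ and $(l,n-l)$. Their reciprocals are thus $O_*(1)$, and are in $L^{0+}$ for each $n$. Also $U_l-1/4$ and $U_{n-l}-3/4$ are $O_*(n^{-1/2})$. The identity $\cot x-\cot y=\sin(y-x)/(\sin x\sin y)$ now gives $A_n-i=O_*(n^{-1/2})$, and $A_n\in L^{0+}$ for each $n$. Since $\Im A_n\ge\pi(U_{n-l}-U_l)/2$, regularity follows.

(3) We pass from $k$ to $k+1$. Let $\chi'=\chi(Q_n(\theta),\theta)=|p_1|^2/(1-|p_1|^2)$. With $m=\lfloor n/2\rfloor$,
\[ 1-|p_1|^2=\frac1n\sum_{j=1}^n|\zeta_j-p_1|^2\ge\frac1{2n}\sum_{j=1}^m|\zeta_{2j}-\zeta_{2j-1}|^2\ge\frac16\prod_{j=1}^m|\zeta_{2j}-\zeta_{2j-1}|^{2/m}. \]
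We have $|\zeta_2-\zeta_1|^{-1}\in L^{0+}$. Hence $\chi'\in L^{0+}$ for each $n$, and $\chi'=O_*(n^{-1})$ by \eqref{gm}. The Schwarz--Pick lemma, applied to $Q_n$ with the sample fixed, gives
\[ d(T_{n,k+1},\theta)\le d(T_{n,k},\theta)+d(Q_n(\theta),\theta). \]
Writing $\chi_k=\chi(T_{n,k},\theta)$, we obtain $\chi_{k+1}\le2\chi_k+2\chi'+4\chi_k\chi'$. Regularity follows by induction.

(4) Let $w_k=\phi_\theta(T_{n,k})$ and $q_m=q_m(w_k)$. By \eqref{q-bound} and \eqref{regular}, $q_1$ and $q_2$ are $O_*(n^{-1/2})$. The definition of $Q_n$ says that $\psi_{w_k}(w_{k+1})=q_1$. Hence $\psi_{w_{k+1}}$ is a rotation of $\psi_{q_1}\circ\psi_{w_k}$. Since $\psi_a(\eta)=-a+(1-|a|^2)\sum_{m\ge1}\bar a^{m-1}\eta^m$ and $|q_m|\le1$,
\[ |q_1(w_{k+1})|=\Bigl|-|q_1|^2q_1+(1-|q_1|^2)\sum_{m\ge2}\bar q_1^{\,m-1}q_m\Bigr|\le|q_1|\bigl(|q_2|+3|q_1|\bigr). \]
Each step therefore gains a factor $O_*(n^{-1/2})$.
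\end{proof}

\begin{proof}[Proof of Theorem \ref{main} (i)--(iii)]
Assertion (i) and the first part of (iii) follow from Lemmas \ref{equiv} and \ref{T-regular}. By \eqref{regular}, for every $k\ge0$ we have $T_{n,k}-\theta=O_*(n^{-1/2})$ and $1/\Im T_{n,k}=O_*(1)$. This gives the convergence in $L^p$. The fourth moment and the Borel--Cantelli lemma give the almost sure convergence.

For the Cauchy distribution $J(\alpha)=1/(\theta+\alpha)$, so $c(\alpha)=\theta$ for all $\alpha$. We apply Theorem \ref{random} with $\alpha_n=-\overline{T_{n,k-1}}$ and $\alpha=-\bar\theta$. Since $1/(X_1-\bar\theta)=(1-\zeta_1)/(2i\sigma)$, the limit in \eqref{var-random} is $4\sigma^2$.
\end{proof}

\subsection{An exact formula for the variance}

Let $n\ge3$ and let $S$ be equivariant. Put $w=\phi_\theta(S)$, $\eta_j=\psi_w(\zeta_j)$ and $q_m=q_m(w)$. Define $h_m$ by
\begin{equation}\label{h-def}
\sum_{m\ge0}h_mz^m=\prod_{j=1}^n\frac1{1-z\eta_j}=\exp\Bigl(n\sum_{m\ge1}\frac{q_m}mz^m\Bigr),\qquad |z|<1,
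\end{equation}
and let
\begin{equation}\label{b-def}
b_m=\binom{n+m-1}m^{-1}=(n-1)\int_0^1u^m(1-u)^{n-2}du .
\end{equation}
Finally, let
\[ a_m=b_m|h_m|^2,\qquad Z=\sum_{m\ge0}a_m,\qquad \omega_m=\frac{a_m}Z,\qquad \kappa=\sum_{m\ge1}m\omega_m . \]
Here $a_0=1$, so $\omega_m\le a_m$.

These quantities describe a posterior distribution. Let $L_x(t)$ be the likelihood of a sample $x$ at $t\in\HH$, and let $\lambda$ be the hyperbolic area measure. Put $N(x)=\int L_x\,d\lambda$ and $\Pi_x(dt)=L_x(t)\lambda(dt)/N(x)$. In the coordinate $v=\psi_w(\phi_\theta(t))$, the measure $L_X\,d\lambda$ has Lebesgue density proportional to $(1-|v|^2)^{n-2}\prod_j|1-\bar v\eta_j|^{-2}$. This is integrable, because $n\ge3$ and the $\eta_j$ are distinct. By Parseval's identity, $Z<\infty$, and the density of $v$ under $\Pi_X$ is
\begin{equation}\label{posterior}
\frac{n-1}{\pi Z}(1-|v|^2)^{n-2}\Bigl|\sum_{m\ge0}h_m\bar v^m\Bigr|^2 .
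\end{equation}

\begin{Prop}\label{exact}
For every integer $r$ with $1\le r\le n-2$,
\begin{equation}\label{moments}
E[\chi(S,\theta)^r]=E\Bigl[\sum_{m\ge0}\omega_m\frac{(m+1)\cdots(m+r)}{(n-2)\cdots(n-r-1)}\Bigr].
\end{equation}
In particular, if $\chi(S,\theta)\in L^{0+}$, then
\begin{equation}\label{var-exact}
\Var(S)=\frac{4\sigma^2}{n-2}\bigl(1+E[\kappa]\bigr).
\end{equation}
\end{Prop}

\begin{proof}
We first show that
\begin{equation}\label{transport}
E[\chi(S,\theta)^r]=E\Bigl[\int\chi(S,t)^r\,\Pi_X(dt)\Bigr].
\end{equation}
This is a familiar property of invariant priors (see \cite{Eaton}), with a short proof here. The kernel
\[ K(s,t)=\int_{\mathbb R^n}\chi(S(x),t)^r\,\frac{L_x(s)L_x(t)}{N(x)}\,dx \]
satisfies $K(gs,gt)=K(s,t)$ for $g\in G$, by the change of variables $x\mapsto gx$. Any two points of $\HH$ are interchanged by an element of $G$, so $K$ is symmetric. The two sides of \eqref{transport} are $\int K(t,\theta)\lambda(dt)$ and $\int K(\theta,t)\lambda(dt)$, so they are equal.

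By \eqref{posterior}, the distribution of $u=|v|^2$ under $\Pi_X$ is the mixture, with weights $\omega_m$, of the beta distributions with parameters $(m+1,n-1)$. Since $\chi(S,t)=u/(1-u)$, the beta integral gives \eqref{moments}. The case $r=1$ and Lemma \ref{equiv} give \eqref{var-exact}.
\end{proof}

\subsection{Expansion of the variance}

Theorem \ref{main} (iv) follows from Lemma \ref{T-regular} and the next proposition.

\begin{Prop}\label{expansion}
Let $(S_n)_n$ be regular, use the notation above with $S=S_n$, and assume that $q_1=O_*(n^{-2})$. Then
\begin{equation}\label{sizes}
a_1=O_*(n^{-3}),\quad a_2=O_*(n^{-1}),\quad a_3,a_4=O_*(n^{-2}),\quad \sum_{m\ge5}m\omega_m=O_*(n^{-3}),
\end{equation}
and
\[ E[\kappa]=\frac1{n-3}+O(n^{-3}),\qquad \Var(S_n)=4\sigma^2\Bigl(\frac1{n-3}+O(n^{-4})\Bigr). \]
\end{Prop}

We need four moment estimates.

\begin{Lem}\label{q-moments}
Under the assumptions of Proposition \ref{expansion},
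\begin{align*}
E[|q_2|^2]&=n^{-1}+O(n^{-3}), & E[|q_3|^2]&=n^{-1}+O(n^{-2}),\\
E[|q_2|^4]&=2n^{-2}+O(n^{-3}), & E[q_4\bar q_2^{\,2}]&=O(n^{-2}).
\end{align*}
\end{Lem}

\begin{proof}
By a \emph{form of degree $e$} we mean a homogeneous polynomial of degree $e$ in the variables $p_m$, $m\in\mathbb Z\setminus\{0\}$, with coefficients independent of $n$. Note that $p_{-m}=\bar p_m$. A form of degree $e$ is $O_*(n^{-e/2})$. When it is expanded in the $\zeta_j$, a term has mean zero unless each of its indices $j$ occurs at least twice. Hence the mean of the form is $O(n^{-\lceil e/2\rceil})$. The same expansion shows, for nonzero $m_1,\dots,m_4$, that
\begin{equation}\label{wick}
\begin{gathered}
E[p_{m_1}p_{m_2}]=n^{-1}\mathbf 1_{\{m_1+m_2=0\}},\qquad E[p_{m_1}p_{m_2}p_{m_3}]=n^{-2}\mathbf 1_{\{m_1+m_2+m_3=0\}},\\
E[p_{m_1}p_{m_2}p_{m_3}p_{m_4}]=\gamma n^{-2}+O(n^{-3}),
\end{gathered}
\end{equation}
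where $\gamma$ counts the ways to split $m_1,\dots,m_4$ into two pairs, each with sum zero.

On the unit circle $\psi_w(\zeta)^m=\zeta^m(1-w\bar\zeta)^m(1-\bar w\zeta)^{-m}$. Thus, with $p_0=1$,
\begin{equation}\label{q-series}
q_m=\sum_{r=0}^m\sum_{s\ge0}\binom mr\binom{m+s-1}s(-w)^r\bar w^sp_{m-r+s}.
\end{equation}
For fixed $m$ and $e$, the terms with $r+s\ge e$ contribute at most $C|w|^e(1-|w|)^{-m}$. This is $O_*(n^{-e/2})$ by \eqref{regular}.

For $m=1$, the assumption on $q_1$ turns \eqref{q-series} into
\[ w=p_1+\bar wp_2+\bar w^2p_3-|w|^2p_1+O_*(n^{-2}). \]
Substituting this relation into itself, we get
\[ w=p_1+\bar p_1p_2+(\text{a form of degree }3)+O_*(n^{-2}). \]
For $m=2$, \eqref{q-series} reads $q_2=\sum_{s\ge0}(s+1)\bar w^s(p_{s+2}-2wp_{s+1}+w^2p_s)$. Inserting the expansion of $w$, we obtain
\[ q_2=p_2+B_2+B_3+B_4+O_*(n^{-5/2}), \]
where $B_e$ is a form of degree $e$, and
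\[ B_2=2\bar p_1p_3-p_1^2,\qquad B_3=2p_1\bar p_2p_3+3\bar p_1^{\,2}p_4-4|p_1|^2p_2 . \]
Forms of degree at least $5$ have mean $O(n^{-3})$. Hence \eqref{wick} gives
\begin{align*}
E[|q_2|^2]&=E[|p_2|^2]+2\Re E[\bar p_2B_2]+E[|B_2|^2]+2\Re E[\bar p_2B_3]+O(n^{-3})\\
&=\frac1n+\frac2{n^2}+\frac6{n^2}-\frac8{n^2}+O(n^{-3}).
\end{align*}
This is the first estimate. For $m=2,3,4$, \eqref{q-series} also shows that $q_m$ is $p_m$ plus a form of degree $2$ plus $O_*(n^{-3/2})$. Therefore $|q_3|^2-|p_3|^2$ and $q_4\bar q_2^{\,2}$ are forms of degree $3$ up to $O_*(n^{-2})$. Likewise $|q_2|^4-|p_2|^4$ is a form of degree $5$ up to $O_*(n^{-3})$. The other three estimates follow.
\end{proof}

\begin{proof}[Proof of Proposition \ref{expansion}]
(1) We estimate the first coefficients. By \eqref{q-bound}, $|q_m|\le m\delta$ for all $m\ge1$, where $\delta=2\pi\Delta_n+|w|=O_*(n^{-1/2})$. Let $s_m=nq_m$. Then $s_1=O_*(n^{-1})$, and $s_m=O_*(n^{1/2})$ for fixed $m$. By \eqref{h-def}, $h_1=s_1$, $h_5=O_*(n)$, and
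\begin{equation}\label{h-small}
h_2=\frac{s_2}2+O_*(n^{-2}),\quad h_3=\frac{s_3}3+O_*(n^{-1/2}),\quad h_4=\frac{s_4}4+\frac{s_2^2}8+O_*(n^{-1/2}).
\end{equation}
Since $b_m\le m!/n^m$, we obtain the bounds for $a_1,\dots,a_4$ in \eqref{sizes}, and $a_5=O_*(n^{-3})$.

(2) We treat the range $6\le m\le n^{1/4}$. Let $\Lambda=2+|s_1|+\sqrt n\,\delta=O_*(1)$. On the circle $|z|=\Lambda^{-1}n^{-1/4}$, the exponent in \eqref{h-def} has modulus at most $|s_1||z|+2n\delta|z|^2\le2$. Cauchy's estimate gives
\[ ma_m\le \exp(4)\,m\cdot m!\,(\Lambda^2n^{-1/2})^m . \]
On the event $\{\Lambda^2\le n^{1/4}/4\}$, consecutive bounds in this range have ratio at most $1/2$. Their sum is then at most $C\Lambda^{12}n^{-3}$. The complementary event has probability smaller than every negative power of $n$, and $\sum_{m\le n^{1/4}}m\omega_m\le n^{1/4}$ always holds. Thus $\sum_{6\le m\le n^{1/4}}m\omega_m=O_*(n^{-3})$.

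(3) We treat the range $m>n^{1/4}$. For each fixed $r$, \eqref{moments} and regularity give
\[ E\Bigl[\sum_m m^r\omega_m\Bigr]\le n^rE[\chi(S_n,\theta)^r]=O(1),\qquad n\to\infty . \]
By Jensen's inequality, for every integer $p\ge1$,
\[ E\Bigl[\Bigl(\sum_{m>n^{1/4}}m\omega_m\Bigr)^p\Bigr]\le E\Bigl[\sum_{m>n^{1/4}}m^p\omega_m\Bigr]\le n^{-3p}E\Bigl[\sum_mm^{13p}\omega_m\Bigr]=O(n^{-3p}). \]
This completes the proof of \eqref{sizes}.

(4) We compute $E[\kappa]$. Since $1=Z^{-1}(1+a_1+\dots+a_4)+\sum_{m\ge5}\omega_m$, we have $Z^{-1}=1-a_2+O_*(n^{-2})$. Hence
\[ \kappa=2a_2-2a_2^2+3a_3+4a_4+O_*(n^{-3}). \]
By \eqref{h-small} and Lemma \ref{q-moments}, the following hold with errors $O(n^{-3})$:
\[ E[a_2]=\frac1{2(n+1)},\qquad E[a_2^2]=\frac1{2n^2},\qquad E[a_3]=\frac2{3n^2},\qquad E[a_4]=\frac3{4n^2}. \]
Therefore $E[\kappa]=n^{-1}+3n^{-2}+O(n^{-3})=(n-3)^{-1}+O(n^{-3})$. The formula for the variance now follows from \eqref{var-exact}.
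\end{proof}

\begin{Rem}\label{rem-main}
(i) The generator has to depend on the sample. Suppose that $f\circ\phi_\theta^{-1}(w)=\sum_mc_mw^m$ is in the Hardy space $H^2$ and $c_1\ne0$. The asymptotic variance given by the central limit theorem for the $f$-mean is then
\[ \frac{\Var(f(X_1))}{|f'(\theta)|^2}=\frac{4\sigma^2}{|c_1|^2}\sum_{m\ge1}|c_m|^2 . \]
It equals $4\sigma^2$ only if $f=c_0+c_1\phi_\theta$. For fixed $f$ this holds for at most one $\theta$.\\
(ii) Definition \ref{def-T} singles out $X_1$. Averaging over the $n$ possible choices gives a symmetric unbiased estimator whose variance is no larger.
\end{Rem}

\section{Lower bounds for unbiased estimators}

In this section an unbiased estimator is any Borel function $U:\mathbb R^n\to\mathbb C$ such that $E_\theta[U]=\theta$ for all $\theta\in\HH$. The ratio of any two Cauchy densities is bounded. Hence the spaces $L^2(P_\theta)$ on $\mathbb R^n$ coincide and have equivalent norms.

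\subsection{The bound at one parameter value}

For the Cauchy family, the bounds of Bhattacharyya \cite{Bhatt} and Barankin \cite{Barankin} can be evaluated exactly. The result sharpens the Cram\'er--Rao bound $4\sigma^2/n$ used in \cite{AOO1,AOO2}.

\begin{Thm}[pointwise bound]\label{pointwise}
Fix $\theta\in\HH$. If $n\ge3$, the minimum of $\Var_\theta(U)$ over all unbiased estimators is $4\sigma^2/(n-2)$. If $n\le2$, no unbiased estimator has finite variance.
\end{Thm}

\begin{proof}
Let $H_m$ be the sum of all monomials of degree $m$ in $\zeta_1,\dots,\zeta_n$. Under $P_\theta$ the $H_m$ are orthogonal, $H_0=1$, and $E_\theta[|H_m|^2]=\binom{n+m-1}m=1/b_m$. For $t=\phi_\theta^{-1}(v)$,
\[ \frac{dP_t}{dP_\theta}=\prod_{j=1}^n\frac{1-|v|^2}{|1-\bar v\zeta_j|^2}=(1-|v|^2)^n\sum_{r,s\ge0}\overline{H_r}H_s\,v^r\bar v^s . \]
The series converges absolutely, uniformly in the sample. If $U$ is unbiased, then
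\[ (1-|v|^2)^n\sum_{r,s\ge0}E_\theta[U\overline{H_r}H_s]\,v^r\bar v^s=\theta+2i\sigma\sum_{r\ge1}v^r,\qquad v\in\DD . \]
Comparing the coefficients of $v^r\bar v^0$, we get $E_\theta[U\overline{H_r}]=2i\sigma$ for $r\ge1$. Bessel's inequality gives $\Var_\theta(U)\ge4\sigma^2\sum_{r\ge1}b_r$. The sum diverges for $n\le2$. For $n\ge3$ it equals $1/(n-2)$, by \eqref{b-def}.

For $n\ge3$, the series $U=\theta+2i\sigma\sum_{r\ge1}b_rH_r$ converges in $L^2(P_\theta)$, and hence in every $L^2(P_t)$. Since $E_t[H_r]=v^r/b_r$, it is unbiased. Its variance at $\theta$ equals the bound.
\end{proof}

\subsection{The minimax bound}

The estimator just constructed depends on the chosen $\theta$. We now consider
\[ V_n:=\inf_{U\text{ unbiased}}\ \sup_{\theta\in\HH}\frac{\Var_\theta(U)}{\sigma^2}. \]

\begin{Thm}[minimax bound]\label{minimax}
We have $V_n=4/(n-3)+O(n^{-4})$. Consequently, for fixed $k\ge3$,
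\[ \sup_{\theta\in\HH}\frac{\Var_\theta(T_{n,k})}{\sigma^2}=V_n\bigl(1+O(n^{-3})\bigr). \]
\end{Thm}

We first express $V_n$ through an invariant statistic. Let $n\ge4$, and put
\[ I_0=\int\frac{\Pi_x(dt)}{\Im t},\qquad I_1=\int\frac{\Re t}{\Im t}\,\Pi_x(dt),\qquad I_2=\int\frac{|t|^2}{\Im t}\,\Pi_x(dt). \]
These are finite, because \eqref{posterior} remains integrable after division by $1-|v|^2$. The Cauchy--Schwarz inequality gives $I_1^2+1=|\int(t/\Im t)\,\Pi_x(dt)|^2\le I_0I_2$. Define
\[ \rho=\sqrt{I_0I_2-I_1^2}\ \ge1,\qquad S^*=\mu^*+\sigma^*i=\frac{I_1+\rho i}{I_0}. \]
Since $\cosh d(s,t)=(|s|^2-2\Re s\Re t+|t|^2)/(2\Im s\Im t)$,
\begin{equation}\label{rho}
\int\cosh d(s,t)\,\Pi_x(dt)=\rho\cosh d(s,S^*),\qquad s\in\HH .
\end{equation}
Thus $\rho$ is the minimum of the left side and $S^*$ is its unique minimizer. It follows that $\rho$ is $G$-invariant and that $S^*$ is equivariant.

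\begin{Prop}\label{V-exact}
For $n\ge4$, $\ V_n=E[\rho]+1/E[\rho^{-1}]-2$.
\end{Prop}

\begin{proof}
We combine the Hunt--Stein argument (see \cite{Kiefer}) with Pitman's conditioning on the configuration of the sample \cite{Pitman}.

(1) Let $V<\infty$, and suppose that the set $\mathcal K$ of unbiased estimators with $\Var_\theta(U)\le V\sigma^2$ for all $\theta$ is nonempty. It is convex, bounded and closed in $L^2(P_i)$, and hence weakly compact. Every increasing real affine map $g$ acts on $\mathcal K$ by $U\mapsto g^{-1}\circ U\circ g$. This action is affine and weakly continuous. By the Markov--Kakutani theorem, the translations have a common fixed point. Their common fixed points form a convex, weakly compact set which the dilations preserve. A second application gives $U\in\mathcal K$ fixed by all increasing affine maps. Put $\xi_j=(x_j-\mu^*)/\sigma^*$. By Fubini's theorem, there is a Borel function $u$ such that $U=\mu^*+\sigma^*u(\xi)$ almost everywhere.

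(2) Let $\theta=i$ and $\tau=(i-\mu^*)/\sigma^*$. Then $\sigma^*=1/\Im\tau$ and $U-i=\sigma^*(u-\tau)$. In the coordinates $(\mu^*,\sigma^*,\xi)$, Lebesgue measure is $(\sigma^*)^{n-2}d\mu^*d\sigma^*\nu(d\xi)$ for a $\sigma$-finite measure $\nu$. Moreover,
\[ L_x(i)=(\sigma^*)^{-n}L_\xi(\tau),\qquad (\sigma^*)^{-2}d\mu^*d\sigma^*=\Im(\tau)\,\lambda(d\tau). \]
Let $d\tilde P=\sigma^*dP_i$. By Lemma \ref{equiv}, $\tilde P$ is a probability measure, and $\rho$ has the same distribution under $\tilde P$ and $P_i$. Under $\tilde P$, the pair $(\xi,\tau)$ has distribution $L_\xi(\tau)\lambda(d\tau)\nu(d\xi)$. The conditional distribution of $\tau$ given $\xi$ is therefore $\Pi_\xi$. Since $S^*(\xi)=i$, we have $I_0=I_2=\rho$ and $I_1=0$ at $\xi$. Hence
\begin{equation}\label{risk}
E_i[|U-i|^2]=\tilde E\Bigl[\frac{|u-\tau|^2}{\Im\tau}\Bigr]=\tilde E\bigl[\rho(1+|u|^2)-2\Im u\bigr].
\end{equation}
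Unbiasedness gives $\tilde E[\Im u]=E_i[\Im U]=1$. By the Cauchy--Schwarz inequality, $\tilde E[\rho|u|^2]\ge1/E[\rho^{-1}]$. Thus $V\ge E[\rho]+1/E[\rho^{-1}]-2$.

(3) Conversely, let $E[\rho]<\infty$. By \eqref{transport} and \eqref{rho}, $E[\chi(S^*,\theta)]<\infty$. Lemma \ref{equiv} shows that $U=\mu^*+\sigma^*u$ with $u=i\rho^{-1}/E[\rho^{-1}]$ is unbiased. Its normalized variance does not depend on $\theta$, and by \eqref{risk} it equals the lower bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{minimax}]
We use the notation of Section 3 with $S=T_{n,3}$. Let $\beta_0$ and $\beta_1$ be the means of $(1+|v|^2)/(1-|v|^2)$ and $2v/(1-|v|^2)$ under the density \eqref{posterior}. If $z=\psi_w(\phi_\theta(s))$, the left side of \eqref{rho} is
\[ \frac{(1+|z|^2)\beta_0-2\Re(\bar z\beta_1)}{1-|z|^2}. \]
Minimizing over $z\in\DD$ gives $\rho=(\beta_0^2-|\beta_1|^2)^{1/2}$. Integration in polar coordinates gives
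\[ \beta_0=1+\frac{2(1+\kappa)}{n-2},\qquad |\beta_1|\le\frac2{(n-2)Z}\sum_{m\ge0}(m+1)b_m|h_mh_{m+1}| . \]
Since $b_m=b_{m+1}(n+m)/(m+1)\le nb_{m+1}$,
\[ |\beta_1|\le\frac{2\sqrt n}{n-2}\sum_{m\ge0}(m+1)\sqrt{\omega_m\omega_{m+1}} . \]
By \eqref{sizes}, the terms with $m\le2$ in the last sum are $O_*(n^{-3/2})$. The others add up to at most $2\sum_{m\ge3}m\omega_m=O_*(n^{-2})$. Hence $\beta_1=O_*(n^{-2})$. As $0\le\beta_0-\rho\le|\beta_1|^2$,
\[ \rho=1+\frac{2(1+\kappa)}{n-2}+O_*(n^{-4}). \]
By \eqref{sizes}, $\kappa=O_*(n^{-1})$, so $\Var(\rho)=O(n^{-4})$.

Let $\rho_0=E[\rho]$. Since $\rho\ge1$,
\[ \frac1{\rho_0}\le E[\rho^{-1}]=\frac1{\rho_0}+E\Bigl[\frac{(\rho-\rho_0)^2}{\rho_0^2\,\rho}\Bigr]\le\frac1{\rho_0}+\frac{\Var(\rho)}{\rho_0^2}. \]
Thus $\rho_0-\Var(\rho)\le1/E[\rho^{-1}]\le\rho_0$. Propositions \ref{V-exact} and \ref{expansion} now give
\[ V_n=2(\rho_0-1)+O(n^{-4})=\frac{4(1+E[\kappa])}{n-2}+O(n^{-4})=\frac4{n-3}+O(n^{-4}). \]
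The second assertion follows from Theorem \ref{main} (iii) and (iv).
\end{proof}

\section{Exact results for finite samples}

\subsection{The infinitely nested mean}

Let $n\ge3$. By \cite[Corollary 2.8 and Theorem 3.2]{OO}, the maximum likelihood estimator $\hat\theta_n$ is the only solution $t\in\HH$ of $\sum_j\phi_t(X_j)=0$, and the iterates of $Q_n\circ Q_n$ converge to it from every starting point. Hence $\hat\theta_n=\lim_{k\to\infty}T_{n,k}$, and $\hat\theta_n$ is equivariant. By Lemma \ref{equiv}, its distribution is determined by that of $|\phi_\theta(\hat\theta_n)|$. McCullagh \cite{McC} found this distribution for $n=3,4$. For general $n$ it is given by a planar random walk whose steps follow a circular Cauchy distribution.

\begin{Thm}[exact distribution]\label{law}
For $n\ge3$ and $0<r<1$,
\[ P\bigl(|\phi_\theta(\hat\theta_n)|>r\bigr)=n\,P\bigl(|\psi_r(\zeta_1)+\dots+\psi_r(\zeta_{n-1})|<1\bigr). \]
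\end{Thm}

\begin{proof}
The function $q_1$ has exactly one zero in $\DD$, namely $\hat w=\phi_\theta(\hat\theta_n)$. At this point, differentiation gives
\[ \partial_wq_1=-\frac1{1-|\hat w|^2},\qquad \partial_{\bar w}q_1=\frac{q_2(\hat w)}{1-|\hat w|^2}. \]
Three distinct points of the circle cannot have the same square, so $|q_2(\hat w)|<1$. The zero therefore has index $+1$.

Suppose first that $P(|\hat w|=r)=0$. The closed curve
\[ \Gamma(y)=\sum_{j=1}^n\psi_r(e^{iy}\zeta_j)=ne^{iy}q_1(re^{-iy}),\qquad 0\le y\le2\pi, \]
has winding number $1-\mathbf 1_{\{|\hat w|<r\}}$ about $0$. Thus, almost surely,
\begin{equation}\label{winding}
\mathbf 1_{\{|\hat w|>r\}}=\frac1{2\pi}\int_0^{2\pi}\sum_{j=1}^n\frac{e^{iy}\zeta_j\,\psi_r'(e^{iy}\zeta_j)}{\Gamma(y)}\,dy .
\end{equation}
Let $W=\sum_{j<n}\psi_r(\zeta_j)$. The variables $\psi_r(\zeta_j)$ have bounded densities on the circle, so
\[ E\bigl[\,|\psi_r(\zeta_n)+W|^{-1}\bigm|W\,\bigr]\le C_r\Bigl(1+\log^+\frac1{\bigl||W|^2-1\bigr|}\Bigr). \]
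The right side is integrable. Indeed, $|W|^2-1$ is a nonzero trigonometric polynomial in the variables $\psi_r(\zeta_j)$, and the logarithm of the modulus of such a polynomial is integrable on the torus. We may therefore take expectations under the integral in \eqref{winding}. By rotation invariance and exchangeability,
\[ P(|\hat w|>r)=n\,E\Bigl[\frac{\zeta_n\psi_r'(\zeta_n)}{\psi_r(\zeta_n)+W}\Bigr]=n\,E\Bigl[\frac1{2\pi i}\oint_{|\zeta|=1}\frac{\psi_r'(\zeta)}{\psi_r(\zeta)+W}\,d\zeta\Bigr]. \]
By the argument principle, the expression in the last bracket is $\mathbf 1_{\{|W|<1\}}$.

This proves the formula for all but countably many $r$. Its left side is right-continuous in $r$. Its right side is continuous, because $P(|W|=1)=0$ for each $r$. Hence it holds for all $r$.
\end{proof}

\begin{Cor}\label{mle}
(i) $\Var(\hat\theta_4)=4\sigma^2$.\\
(ii) $\Var(\hat\theta_n)=4\sigma^2\bigl(1/(n-3)+O(n^{-4})\bigr)$.
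\end{Cor}

\begin{proof}
If $|W|<1$, then at least $\lfloor n/3\rfloor$ of the steps $\psi_r(\zeta_j)$ have real part greater than $-1/2$. Each step does so with probability at most $C(1-r)$. Theorem \ref{law} and a union bound give $P(|\hat w|>r)\le(C'(1-r))^{\lfloor n/3\rfloor}$ with an absolute constant $C'$. Also $|\hat w|\le2\pi\Delta_n$, by \eqref{q-bound}. Hence $(\hat\theta_n)_n$ is regular, and (ii) follows from Proposition \ref{expansion}.

Three unit vectors have a sum of modulus less than $1$ exactly when they lie in no closed half-circle. Thus $|\sum_{j\le3}\psi_w(\zeta_j)|<1$ exactly when $w$ is inside the ideal triangle $\mathcal T$ with vertices $\zeta_1,\zeta_2,\zeta_3$. The hyperbolic area of $\mathcal T$ is $\pi$. Therefore, with $dA$ denoting Lebesgue measure,
\[ E[\chi(\hat\theta_4,\theta)]=\int_0^1P(|\hat w|>r)\frac{2r\,dr}{(1-r^2)^2}=\frac1\pi E\Bigl[\int_{\mathcal T}\frac{4\,dA(w)}{(1-|w|^2)^2}\Bigr]=1 . \]
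Now (i) follows from Lemma \ref{equiv}.
\end{proof}

\begin{Rem}
(i) As $r\to0$, Theorem \ref{law} becomes Kluyver's identity $P(|\zeta_1+\dots+\zeta_{n-1}|<1)=1/n$ \cite{Kluyver}.\\
(ii) Corollary \ref{mle} (i) is implicit in the exact density in \cite{McC}, and the approximate densities there lead to approximations of the variance in (ii). Our point is that the closed-form estimator $T_{n,3}$ has the same variance as $\hat\theta_n$ up to $O(n^{-4})$, and that both are minimax among unbiased estimators to this order.
\end{Rem}

\subsection{Recursive means}

One can also change the generator after each observation, as in stochastic approximation. Let $R_4=\hat\theta_4$, which is given by Ferguson's closed formula \cite{Ferguson}. For $n\ge5$, let
\[ R_n=\phi_{R_{n-1}}^{-1}\Bigl(\frac1n\phi_{R_{n-1}}(X_n)\Bigr). \]
This is the M\"obius mean of $R_{n-1}$ and $X_n$ with weights $1-1/n$ and $1/n$. Only the first four observations have to be ordered.

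\begin{Prop}
For every $n\ge4$, $R_n$ is unbiased and
\[ \Var(R_n)=\frac{4\sigma^2}{n(n+1)}\Bigl(n+16+\sum_{j=4}^{n-1}\frac1j\Bigr). \]
In particular, $n\Var(R_n)\to4\sigma^2$ for every $\theta$.
\end{Prop}

\begin{proof}
Let $n\ge5$, $v=\phi_{R_{n-1}}(\theta)$ and $\eta=\phi_{R_{n-1}}(X_n)$. Then
\[ \chi(R_n,\theta)=\frac{|\eta/n-v|^2}{(1-n^{-2})(1-|v|^2)},\qquad |\eta|=1,\qquad E[\eta\mid X_1,\dots,X_{n-1}]=v . \]
Hence $e_n=E[\chi(R_n,\theta)]$ satisfies $e_n=(1+(n-1)^2e_{n-1})/(n^2-1)$, that is,
\[ n(n+1)e_n=(n-1)n\,e_{n-1}+1+\frac1{n-1}. \]
By Corollary \ref{mle}, $e_4=1$. We sum the recursion and apply Lemma \ref{equiv} to the equivariant statistic $R_n$.
\end{proof}

\end{document}
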